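\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Lbr}[1]{\mathcal{L}_{\mathrm{br},#1}}
\newcommand{\Lsurf}[1]{\mathcal{L}_{\mathrm{surf},#1}}

\title{A Short Proof of Regret Control for\\ Decision-Aware Proximal Bridge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing a dose under hidden confounding calls for a guarantee that links the loss of a fitted bridge function to the quality of the resulting decisions. Garriga et al.\ (2026) give one: a policy-targeted bridge loss bounds regret up to a kernel-bias term and a Lipschitz term. Their proof treats the learned dose by a second-order kernel expansion, treats the oracle dose by a separate averaging argument, and then merges the two estimates. We replace these steps by one observation about the area of a triangle under the graph of the squared error. The resulting proof is self-contained and keeps the original constants. It also shows that the kernel-bias term can be deleted, together with the assumptions of twice differentiability and kernel symmetry, and that any probability density can take the place of the kernel.
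\end{abstract}

\section{Introduction}

A common way to individualize a continuous treatment is to estimate each person's dose-response curve and prescribe its maximizer. When some confounders are unmeasured, the curve cannot be obtained by ordinary regression. Proximal causal inference recovers it from proxies, by way of a bridge function that solves a conditional moment equation \citep{miao,tchetgen}. A fitted bridge solves that equation only approximately, and one wants to know how much policy value is lost as a result.

Garriga et al.\ \citep{garriga} answer this question for a bridge loss that puts extra weight near the recommended dose. In the notation of Section~\ref{sec:background}, their main result (Theorem~1 there) is
\begin{equation}
\Reg(h)\le \sqrt{2c_\gamma C_\rho}\,\chi_{\omega_h}\sqrt{\Lbr{\omega_h}(h)}
+\sqrt{2\Bigl(C_h\tau^2+\frac L2(c_+-c_-)\Bigr)}.
\label{eq:original}
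\end{equation}
The remainder reflects the two branches of their proof. The term $C_h\tau^2$ comes from a Taylor expansion at the learned dose, and the term with $L$ comes from a Lipschitz estimate at the oracle dose.

Our starting point is that the two doses need not be told apart. We bound both errors by the largest error on the treatment interval. This looks wasteful, but a Lipschitz function cannot rise far above its minimum without enclosing area, and that area is part of the loss. About the kernel we then need only one fact: an average is at least the minimum.

We make two contributions: \textbf{(1)} a proof of \eqref{eq:original} from a single elementary lemma, with no kernel approximation; \textbf{(2)} at no extra cost, a stronger statement, which omits $C_h\tau^2$, has fewer hypotheses and covers more weights.

\section{Related Work}

\textbf{Regret bounds for continuous treatments.}
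Pairing a local loss at the learned dose with a global loss for the oracle dose is due to Zou et al.\ \citep{zou}, in the unconfounded setting. Garriga et al.\ \citep{garriga} carry this to proximal models, and theirs is the only proof of \eqref{eq:original} that we know. We start instead from the folklore fact that a plug-in maximizer loses at most twice the uniform error. Kim and Wang \citep[Section~6.2]{kim} also control dose-selection regret by uniform error, for kernel ridge regression without hidden confounding.

\textbf{Bridge learning and ill-posedness.}
Measures of ill-posedness are the usual means of converting a conditional moment residual into an estimation error \citep{chen,dikkala,kallus}. The weighted conversion used here is Proposition~3 of \citep{garriga}. It is a direct use of the hypotheses, and we reproduce its argument in full without claiming any novelty for it.

\textbf{Interpolation inequalities.}
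Our area estimate is classical. It is an elementary member of the family of inequalities between a function and its derivative studied by Sz.-Nagy \citep{nagy}. A version for general exponents, up to constants and with the same geometric reading, appears in \citep[Lemma~2.2]{jiang}. We prove the case we need.

\textbf{Research gap.}
The existing proof leaves open whether \eqref{eq:original} needs a local analysis at all. We show that the area estimate, measured from the minimum of the squared error, already gives its exact constants.

\section{Background and Problem Setting}
\label{sec:background}

\subsection{Proximal inference}

We use the setting of \citep{garriga}. The observed variables are an outcome $Y$, covariates $X$, proxies $Z$ and $W$ of a hidden confounder $U$, and a treatment $A\in\cA=[c_-,c_+]$ with conditional density $p(t\mid x)>0$. Put $D:=c_+-c_-$. The causal response is $m_0(t,x):=\E\{Y(t)\mid X=x\}$. The model provides a square-integrable outcome bridge $h_0$ with
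\begin{equation}
\E\{Y-h_0(A,W,X)\mid A,Z,X\}=0,
\qquad
m_0(t,x)=\E\{h_0(t,W,x)\mid X=x\}.
\label{eq:bridge}
\end{equation}
These standard identities \citep{miao,tchetgen} are all that we use from the causal model.\footnote{In \citep{garriga}, the first identity is assumed, and the bridge-existence condition is $\E\{Y\mid A=t,U,X\}=\E\{h_0(t,W,X)\mid U,X\}$. By consistency and latent exchangeability, the left side equals $\E\{Y(t)\mid U,X\}$. Averaging over $U$ given $X$ yields the second identity.}

\subsection{Policies, regret and weighted losses}

Fix a candidate $h$ in a class $\cH$ of bridges. Its response surface and squared error are
\[
m_h(t,x):=\E\{h(t,W,x)\mid X=x\},\qquad G_h:=(m_0-m_h)^2 .
\]
Let $\pi_h(x)$ and $a^\star(x)$ be measurable maximizers over $\cA$ of $m_h(\cdot,x)$ and $m_0(\cdot,x)$, and let
\[
\Reg(h):=\E\bigl[m_0(a^\star(X),X)-m_0(\pi_h(X),X)\bigr].
\]
A positive measurable weight $\omega$ defines a surface loss and a bridge loss,
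\begin{align*}
\Lsurf{\omega}(h)&:=\E\bigl[\omega(A,X)\,G_h(A,X)\bigr],\\
\Lbr{\omega}(h)&:=\E\bigl[\omega(A,X)\,\bigl(\E\{Y-h(A,W,X)\mid A,Z,X\}\bigr)^2\bigr].
\end{align*}
Finally, write $\Delta_f:=f-h_0$ and $T\Delta:=\E\{\Delta(A,W,X)\mid A,Z,X\}$, and let $\nu:=P_{A,W,X}$ and $\mu:=P_{W\mid X}\otimes P_{A\mid X}\otimes P_X$.

\begin{assumption}[Lipschitz squared error]
\label{ass:lip}
For almost every $x$, the function $G_h(\cdot,x)$ is $L$-Lipschitz on $\cA$.
\end{assumption}

\begin{assumption}[Form of the weight]
\label{ass:weight}
For some $\gamma>0$,
\[
\omega(t,x)=\frac{D^{-1}+\gamma\,q(t\mid x)}{p(t\mid x)},
\]
where $q(\cdot\mid x)$ is a probability density on $\cA$ for almost every $x$. We set $c_\gamma:=\max\{1,\gamma^{-1}\}$.
\end{assumption}

\begin{assumption}[Density ratio and ill-posedness]
\label{ass:stable}
There are finite constants $C_\rho$ and $\chi_\omega$ such that $\mu\ll\nu$, $d\mu/d\nu\le C_\rho$, and\footnote{The least such $\chi_\omega$ is the supremum of the ratios of the two norms, which is the definition in \citep[Proposition~3]{garriga}, with $0/0=0$ and $c/0=\infty$ for $c>0$. The appendix of that paper writes the supremum over nonzero denominators only, but its proof invokes the displayed inequality for every candidate.}
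\[
\|\Delta_f\|_{L_2(\omega\,d\nu)}\le\chi_\omega\,\|T\Delta_f\|_{L_2(\omega\,dP_{A,Z,X})}
\qquad\text{for all } f\in\cH .
\]
\end{assumption}

\subsection{What does the original theorem assume?}
\label{sec:original}

The weight in \eqref{eq:original} is
\[
\omega_h(t,x)=\frac{1+\lambda K((\pi_h(x)-t)/\tau)}{D\,p(t\mid x)},\qquad \lambda=\frac{D\gamma}{\tau},
\]
where $K$ is a symmetric probability density supported on $[-1,1]$. The theorem of \citep{garriga} imposes Assumptions~\ref{ass:lip} and~\ref{ass:stable} with $\omega=\omega_h$, and two further conditions for some $\kappa>\tau$:
\begin{itemize}
\item[(i)] $\pi_h(X)\in[c_-+\kappa,c_+-\kappa]$ almost surely;
\item[(ii)] within distance $\kappa$ of $\pi_h(X)$, the function $G_h(\cdot,X)$ is almost surely $C^2$, with $|\partial_t^2G_h|$ bounded by an integrable $M_h(X)$.
\end{itemize}
The constant in \eqref{eq:original} is $C_h=\frac12\E[M_h(X)]\int u^2K(u)\,du\ge0$.

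By (i), the function $q(t\mid x)=\tau^{-1}K((\pi_h(x)-t)/\tau)$ has all of its mass in $\cA$, so $\omega_h$ satisfies Assumption~\ref{ass:weight} with this $q$. The original hypotheses therefore imply ours. We will use neither (ii) nor the symmetry of $K$.

\section{Regret Control by an Area Bound}

We state one inequality about functions on an interval and then the regret bound that follows from it. Appendix~\ref{app:proof} contains both proofs.

\subsection{A bound on the largest surface error}

\begin{lemma}[Area bound]
\label{lem:area}
Let $g:\cA\to[0,\infty)$ be $L$-Lipschitz, with minimum $g_{\min}$, maximum $g_{\max}$ and mean $\bar g=D^{-1}\int_\cA g$. Then
\[
2\sqrt{g_{\max}}\le\sqrt{2(g_{\min}+\bar g)}+\sqrt{LD}.
\]
\end{lemma}

Equality holds for $g(t)=L(t-c_-)$. For $g=G_h(\cdot,x)$, the left side dominates the regret at $x$. On the right side, the uniform part of the weight accounts for $\bar g$, and the part given by $q$ accounts for $g_{\min}$.

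\subsection{From the area bound to the weighted bridge risk}

\begin{theorem}[Regret bound without kernel bias]
\label{thm:main}
Under Assumptions~\ref{ass:lip}--\ref{ass:stable},
\begin{equation}
\Reg(h)\le\sqrt{2c_\gamma C_\rho}\,\chi_\omega\sqrt{\Lbr{\omega}(h)}+\sqrt{LD}.
\label{eq:main}
\end{equation}
In particular, \eqref{eq:original} holds for every $h\in\cH$ under the hypotheses of Section~\ref{sec:original}.
\end{theorem}

\begin{remark}[Comparison of the proofs]
The route from regret to surface loss in \citep{garriga} has four results: a split into two mean squared errors, a kernel-bias estimate, an estimate at the oracle dose, and a proposition that recombines them (Appendices~D.2--D.4 there). Here it is one application of Lemma~\ref{lem:area}. The Taylor expansion, the cancellation of the first kernel moment and the curvature envelope have no counterpart in our proof, which takes no derivatives.
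\end{remark}

\begin{remark}[Other weights]
Since $q$ is arbitrary, the theorem covers a kernel centered at a pilot policy, and a kernel renormalized at the boundary. Both are proposed in \citep{garriga}. For the same reason, the form of the bound does not favor centering at $\pi_h$. Any gain in \eqref{eq:main} from that choice must come through the value of $\chi_\omega^2\Lbr{\omega}(h)$.
\end{remark}

For fixed $L>0$, the right sides of \eqref{eq:original} and \eqref{eq:main} stay bounded away from zero as the bridge loss tends to zero. Stopping the proof of Lemma~\ref{lem:area} one step early gives a bound that vanishes.

\begin{corollary}[A vanishing bound]
\label{cor:vanish}
Under Assumptions~\ref{ass:lip}--\ref{ass:stable}, with $\varepsilon:=C_\rho\chi_\omega^2\Lbr{\omega}(h)$,
\[
\Reg(h)^2\le\frac{4\varepsilon}{1+\gamma}+4\sqrt{2LD\,\varepsilon}.
\]
\end{corollary}

The corollary is not needed for Theorem~\ref{thm:main}. It is proved in Appendix~\ref{app:vanish}.

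\section{Conclusion}

The regret bound for decision-aware proximal bridge learning follows, with its original constants, from the area of a triangle and the assumed stability of the bridge equation. Its kernel-bias term and its second-order smoothness conditions are unnecessary. Like the original, our result is a population statement: it uses the true treatment density and relies on valid proxies and a finite ill-posedness constant.

\begin{thebibliography}{10}

\bibitem{chen}
X.~Chen and D.~Pouzo.
Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals.
\emph{Econometrica}, 80(1):277--321, 2012.

\bibitem{dikkala}
N.~Dikkala, G.~Lewis, L.~Mackey, and V.~Syrgkanis.
Minimax estimation of conditional moment models.
In \emph{Advances in Neural Information Processing Systems}, volume~33, pages 12248--12262, 2020.

\bibitem{garriga}
T.~Garriga, A.~Almod\'ovar, A.~Brando, G.~Sanz, E.~Serrahima de Cambra, and J.~Parras.
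Decision-aware proximal bridge learning for optimal treatment selection.
arXiv:2605.16989, 2026.

\bibitem{jiang}
F.~Jiang.
On a family of one-dimensional oscillation inequalities.
arXiv:2608.04639, 2026.

\bibitem{kallus}
N.~Kallus, X.~Mao, and M.~Uehara.
Causal inference under unmeasured confounding with negative controls: A minimax learning approach.
arXiv:2103.14029, 2021.

\bibitem{kim}
S.-J.~Kim and K.~Wang.
Estimating continuous treatment effects with two-stage kernel ridge regression.
arXiv:2604.13410, version of November 2026.

\bibitem{miao}
W.~Miao, Z.~Geng, and E.~J. Tchetgen Tchetgen.
Identifying causal effects with proxy variables of an unmeasured confounder.
\emph{Biometrika}, 105(4):987--993, 2018.

\bibitem{nagy}
B.~Sz.-Nagy.
\"Uber Integralungleichungen zwischen einer Funktion und ihrer Ableitung.
\emph{Acta Sci. Math. (Szeged)}, 10:64--74, 1941.

\bibitem{tchetgen}
E.~J. Tchetgen Tchetgen, A.~Ying, Y.~Cui, X.~Shi, and W.~Miao.
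An introduction to proximal causal inference.
\emph{Statistical Science}, 39(3):375--390, 2024.

\bibitem{zou}
H.~Zou, B.~Li, J.~Han, S.~Chen, X.~Ding, and P.~Cui.
Counterfactual prediction for outcome-oriented treatments.
In \emph{International Conference on Machine Learning}, PMLR 162, pages 27693--27706, 2022.

\end{thebibliography}

\appendix

\section{Proofs for the Regret Bound}
\label{app:proof}

\subsection{The area bound}

\begin{proof}[Proof of Lemma~\ref{lem:area}]
Let $H:=g_{\max}-g_{\min}$. On the way from a maximizer to a minimizer, $g$ drops by $H$ with slope at most $L$. The region between its graph and the level $g_{\min}$ therefore contains a right triangle of height $H$ and base $H/L$. (If $L=0$, then $H=0$.) Comparing areas gives
\begin{equation}
H^2\le 2LD\,(\bar g-g_{\min}).
\label{eq:triangle}
\end{equation}
Thus $H\le uv$, where $u:=\sqrt{2(\bar g-g_{\min})}$ and $v:=\sqrt{LD}$. Since $4uv\le(u+v)^2$ and $g_{\min}\ge0$,
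\[
4g_{\max}\le 4g_{\min}+(u+v)^2\le\Bigl(\sqrt{4g_{\min}+u^2}+v\Bigr)^2 .
\]
This is the claim, because $4g_{\min}+u^2=2(g_{\min}+\bar g)$.
\end{proof}

\subsection{Bridge-to-regret control}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x$ outside a null set and let $g:=G_h(\cdot,x)$. By Assumption~\ref{ass:weight},
\begin{equation}
s(x):=\E[\omega(A,X)G_h(A,X)\mid X=x]=\bar g+\gamma\int_\cA g(t)\,q(t\mid x)\,dt\ \ge\ \bar g+\gamma g_{\min},
\label{eq:s}
\end{equation}
so $g_{\min}+\bar g\le c_\gamma s(x)$. Now $\pi_h(x)$ maximizes $m_h(\cdot,x)$, which is everywhere within $\sqrt{g_{\max}}$ of $m_0(\cdot,x)$. Together with Lemma~\ref{lem:area}, this gives
\[
r(x):=m_0(a^\star(x),x)-m_0(\pi_h(x),x)\le2\sqrt{g_{\max}}\le\sqrt{2c_\gamma s(x)}+\sqrt{LD}.
\]
Since $\E\,s(X)=\Lsurf{\omega}(h)$, Jensen's inequality yields $\Reg(h)\le\sqrt{2c_\gamma\Lsurf{\omega}(h)}+\sqrt{LD}$.

By \eqref{eq:bridge}, $(m_h-m_0)(t,x)$ is the mean of $\Delta_h(t,\cdot,x)$ under $P_{W\mid X=x}$, and $T\Delta_h=-\E\{Y-h(A,W,X)\mid A,Z,X\}$. Jensen's inequality and the two parts of Assumption~\ref{ass:stable} give, in turn,
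\begin{equation}
\Lsurf{\omega}(h)\le\int\omega\Delta_h^2\,d\mu\le C_\rho\int\omega\Delta_h^2\,d\nu
\le C_\rho\chi_\omega^2\,\E\bigl[\omega\,(T\Delta_h)^2\bigr]=C_\rho\chi_\omega^2\Lbr{\omega}(h).
\label{eq:transfer}
\end{equation}
This proves \eqref{eq:main}. Taking $\omega=\omega_h$ and using $LD\le 2C_h\tau^2+LD$ gives \eqref{eq:original}.
\end{proof}

\section{Proof of the Vanishing Bound}
\label{app:vanish}

\begin{proof}[Proof of Corollary~\ref{cor:vanish}]
By \eqref{eq:s}, we have $(1+\gamma)g_{\min}\le s(x)$ and $\bar g-g_{\min}\le s(x)$. Hence \eqref{eq:triangle} gives
\[
r(x)^2\le4g_{\max}=4g_{\min}+4H\le\frac{4s(x)}{1+\gamma}+4\sqrt{2LD\,s(x)} .
\]
The right side is increasing and concave in $s(x)$, and $\E\,s(X)\le\varepsilon$ by \eqref{eq:transfer}. Take expectations, apply Jensen's inequality, and use $\Reg(h)^2\le\E[r(X)^2]$.
\end{proof}

\end{document}
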